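# A Short Proof that Hypergraph Cut Functions Cannot Approximate All Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beideman, Chandrasekaran, Chekuri, and Xu showed that some symmetrized matroid rank functions on $n$ elements cannot be approximated by a hypergraph cut function within a factor of $o(n^{1/3}/\log^2 n)$. Their proof combines the matroids of Balcan and Harvey with hypergraph cut sparsifiers and a counting argument. We give a short self-contained proof of the slightly stronger lower bound $\Omega((n/\log n)^{1/3})$, for all sufficiently large $n$. We draw two families of random sets from the same distribution. Every hypergraph cut function has roughly the same total value on the two families, while a single symmetrized matroid rank function is small on the first and large on the second. The only outside facts used are the matroid rank axioms and the Chernoff bound.

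**Keywords and phrases** Symmetric Submodular Functions, Hypergraph Cuts, Matroids, Probabilistic Method

## 1 Introduction

Let $V$ be a ground set of size $n$. A function $f:2^V\to\mathbb{R}_{\ge 0}$ is *submodular* if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq V$. It is *symmetric* if it takes the same value on every set and its complement. Hypergraphs supply the standard examples of functions with both properties. We say that a set $S$ *cuts* a set $e\subseteq V$ if $e$ meets both $S$ and $V\setminus S$. A *hypergraph cut function* is a function of the form

$$d(S)=\sum_{e\subseteq V:\ S\text{ cuts }e} w_e,$$

where the weights $w_e$ are non-negative reals. Matroids supply further examples: if $r$ is a matroid rank function on $V$, then its *symmetrization*

$$r_{\mathrm{sym}}(S):=r(S)+r(V\setminus S)-r(V)$$

is symmetric and submodular.

A function $f$ is *$\alpha$-hypergraph-approximable* if some hypergraph cut function $d$ satisfies $d(S)\le f(S)\le\alpha d(S)$ for all $S\subseteq V$. Devanur, Dughmi, Schwartz, Sharma, and Singh [6] asked how small $\alpha$ can be made for symmetric submodular functions with $f(\emptyset)=0$. Beideman, Chandrasekaran, Chekuri, and Xu [3] proved that it must grow polynomially with $n$.

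▶ **Theorem 1** ([3, Theorem 3]). *For all sufficiently large $n$, some matroid rank function on $n$ elements has a symmetrization that is not $\alpha$-hypergraph-approximable for $\alpha=o(n^{1/3}/\log^2 n)$.*

The proof in [3] compares the number of matroids with the number of hypergraphs. It starts from a theorem of Balcan and Harvey [2], together with two further properties extracted from the proof of that theorem, to obtain $2^{n^{\log n}}$ very different matroids. It then shrinks each approximating hypergraph using the cut sparsifiers of Chen, Khanna, and Nagda [5], rounds the weights, and applies the pigeonhole principle. Devanur et al. [6] had used a similar count, based on [2] and the sketches of Badanidiyuru et al. [1], to prove the same bound for approximating monotone submodular functions by coverage functions.

### 1.1 Our Results

We prove the following strengthening of Theorem 1 from first principles. Logarithms are to base 2.

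▶ **Theorem 2.** *For all sufficiently large $n$, there is a matroid rank function $r$ on $n$ elements such that $r_{\mathrm{sym}}$ is not $\alpha$-hypergraph-approximable for any $\alpha<\frac{1}{40}(n/\log n)^{1/3}$.*

Our starting point is that a linear inequality holds for all hypergraph cut functions once it holds for every single hyperedge, and there are only $2^n$ possible hyperedges. Two large samples of random sets cut each hyperedge about equally often. Hence no hypergraph cut function can be much larger on one sample than on the other, whatever its weights and its number of hyperedges. It then suffices to exhibit one matroid that tells the samples apart. This comparison replaces the sparsification, rounding, and counting steps of [3]. The construction remains probabilistic.

The matroid that we use is essentially that of Balcan and Harvey [2], and the idea of building it from an expanding set family is theirs. We define it by a formula for its rank, which takes only a few lines to verify. Elmachtoub, Natura, and Neuwohner [7, Section 4.1.4] use a capped minimum of this kind for submodular facility location, and they observe that the cap preserves submodularity by keeping minimizers small. Our verification rests on the same observation.

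The probabilistic estimates are standard. For a related use of sampling and a union bound over a class of submodular functions, see Chekuri, Ueltzen, and Vondrák [4, Section 2.5]. Linear inequalities checked one hyperedge at a time appear, as dual solutions, in a constant lower bound for coverage functions in [6, Section 4]. Our contribution is the two-sample argument, which puts these elementary ingredients together into a complete proof.

### 1.2 Preliminaries

A function $r:2^V\to\mathbb{Z}$ is a matroid rank function if and only if it is submodular, $r(\emptyset)=0$, and adding an element to a set increases $r$ by 0 or 1 [9, Chapter 39]. For an indexed family of sets $A_i$ and a set $J$ of indices, we write $A(J):=\bigcup_{i\in J}A_i$. We need the following case of the Chernoff bound.

▶ **Theorem 3** (see [8, Chapter 4]). *A binomial random variable $X$ with mean $\mu$ satisfies $\Pr[|X-\mu|\ge\mu/2]\le 2\exp(-\mu/12)$.*

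## 2 Lower Bound

This section contains the proof of Theorem 2. Let $c\ge 1$ and $t\ge 2$ be integers, and let $K:=ct$. We call an indexed family of sets $A_i\subseteq V$ *$(c,t)$-expanding* if every $A_i$ has at most $K+2c$ elements and

$$|A(J)|\ge (K+c)|J|\quad\text{for every index set } J \text{ with } |J|\le 2t. \tag{1}$$

Our families are indexed by $L\cup H$, where $L$ ("low") and $H$ ("high") are disjoint. We first show that expansion lets a matroid distinguish the low sets from the high sets.

▶ **Lemma 4** (A matroid separates the two families). *Let $(A_i)_{i\in L\cup H}$ be $(c,t)$-expanding, with $|H|\ge 2$. Then there is a matroid rank function $r$ on $V$ such that $r_{\mathrm{sym}}(A_i)\le 2c$ for all $i\in L$ and $r_{\mathrm{sym}}(A_i)=K$ for all $i\in H$.*

**Proof.** Call $J$ *admissible* if $J\subseteq L$ and $|J|\le 2t-2$. For $S\subseteq V$, define

$$\varphi(S,J):=|S\cup A(J)|-K|J|\qquad\text{and}\qquad r(S):=\min\Big\{K,\ \min_{J\text{ admissible}}\varphi(S,J)\Big\}.$$

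By (1), every admissible $J$ satisfies

$$\varphi(S,J)\ge c|J|. \tag{2}$$

Thus $r\ge 0$, and taking $J=\emptyset$ gives $r(\emptyset)=0$. Adding an element to $S$ increases each $\varphi(S,J)$, and hence $r(S)$, by 0 or 1.

Next, we check submodularity for $S,T\subseteq V$. If $r(S)=K$, then $r(S\cup T)\le r(S)$ and $r(S\cap T)\le r(T)$, as required. The case $r(T)=K$ is symmetric. Otherwise, $r(S)=\varphi(S,I)<K$ and $r(T)=\varphi(T,J)<K$ for some admissible $I$ and $J$. By (2), we have $|I|,|J|\le t-1$, so $I\cup J$ and $I\cap J$ are admissible. With $X:=S\cup A(I)$ and $Y:=T\cup A(J)$, we obtain

$$\begin{aligned}
r(S\cup T)+r(S\cap T)&\le\varphi(S\cup T,I\cup J)+\varphi(S\cap T,I\cap J)\\
&\le|X\cup Y|+|X\cap Y|-K|I\cup J|-K|I\cap J|\\
&=|X|+|Y|-K|I|-K|J|\\
&=r(S)+r(T).
\end{aligned}$$

Therefore, $r$ is a matroid rank function.

For $i\in L$, monotonicity gives $r_{\mathrm{sym}}(A_i)\le r(A_i)\le\varphi(A_i,\{i\})=|A_i|-K\le 2c$.

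For $i\in H$, pick $j\in H\setminus\{i\}$. For every admissible $J$, applying (1) to $J\cup\{i,j\}$ gives

$$\begin{aligned}
\varphi(A_i\setminus A_j,J)&\ge|A(J\cup\{i,j\})|-|A_j|-K|J|\\
&\ge(K+c)(|J|+2)-(K+2c)-K|J|\ \ge\ K.
\end{aligned}$$

So $r(A_i\setminus A_j)=K$, and likewise $r(A_j\setminus A_i)=K$. Each of $A_i$, $V\setminus A_i$, and $V$ contains one of these two sets, and thus has rank $K$. Hence $r_{\mathrm{sym}}(A_i)=K$. ◀

We next show that random sets are expanding, and that no hyperedge is cut much more often by high sets than by low sets. For $e\subseteq V$, let $\ell(e)$ be the number of $i\in L$ such that $A_i$ cuts $e$, and let $h(e)$ be the corresponding number for $H$.

▶ **Lemma 5** (No hyperedge separates the two families). *Let $n=|V|$ be sufficiently large, and let*

$$c:=\lceil 4\log n\rceil,\qquad t:=\Big\lfloor\tfrac14 (n/c)^{1/3}\Big\rfloor,\qquad |L|=|H|=n^3.$$

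*Then there is a $(c,t)$-expanding family $(A_i)_{i\in L\cup H}$ such that $h(e)\le 3\ell(e)$ for all $e\subseteq V$.*

**Proof.** Let $k:=K+2c$. For large $n$ we have $t\ge 2$, so $k\le 2ct$. We also have $64ct^3\le n$, and in particular $k\le n/2$. Independently for each $i$, let $A_i$ be the set of elements obtained in $k$ independent uniform draws from $V$. Then $|A_i|\le k$. We show that each of the two remaining requirements fails with probability $o(1)$.

*Expansion.* Fix $J$ of size $j$, where $1\le j\le 2t$, and reveal the $kj$ draws that form $A(J)$ one at a time. Whatever the earlier outcomes, a draw repeats one of them with probability at most $kj/n$. If $J$ violates (1), then at least $cj$ draws are repeats. Since $\binom ab\le(3a/b)^b$, this has probability at most

$$\binom{kj}{cj}\Big(\frac{kj}{n}\Big)^{cj}\le\Big(\frac{3k^2j}{cn}\Big)^{cj}\le\Big(\frac{24ct^3}{n}\Big)^{cj}\le 2^{-cj}\le n^{-4j}.$$

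There are at most $(2n^3)^j$ index sets of size $j$. So (1) fails with probability at most $\sum_{j\ge1}(2/n)^j=o(1)$.

*Cuts.* Sets of size at most one are never cut, so fix $e\subseteq V$ containing distinct elements $u$ and $v$. The set $A_i$ cuts $e$ whenever its first draw is $u$ and none of its other draws is $v$. This has probability at least $\frac1n(1-\frac kn)\ge\frac1{2n}$. Therefore, $\ell(e)$ and $h(e)$ are binomial random variables with the same mean $\mu\ge n^2/2$. By Theorem 3, both lie between $\mu/2$ and $3\mu/2$, except with probability at most $4\exp(-n^2/24)$. So the probability that some $e$ has $h(e)>3\ell(e)$ is at most $2^n\cdot4\exp(-n^2/24)=o(1)$. ◀

We now restate the main theorem and deduce it from the two lemmas.

▶ **Theorem 2.** *For all sufficiently large $n$, there is a matroid rank function $r$ on $n$ elements such that $r_{\mathrm{sym}}$ is not $\alpha$-hypergraph-approximable for any $\alpha<\frac{1}{40}(n/\log n)^{1/3}$.*

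**Proof.** Take the family from Lemma 5, and let $r$ be the rank function that Lemma 4 provides for it. Suppose that a hypergraph cut function $d$ with weights $w_e$ satisfies $d\le r_{\mathrm{sym}}\le\alpha d$. Then

$$\frac{n^3K}{\alpha}\ \le\ \sum_{i\in H}d(A_i)\ =\ \sum_{e}w_e\,h(e)\ \le\ 3\sum_e w_e\,\ell(e)\ =\ 3\sum_{i\in L}d(A_i)\ \le\ 6cn^3.$$

Hence $\alpha\ge K/(6c)=t/6$. Since $24\cdot4^{1/3}<40$, we have $t/6\ge\frac1{40}(n/\log n)^{1/3}$ for all sufficiently large $n$. ◀

## 3 Conclusion

We showed that, for large $n$, approximating symmetrized matroid rank functions by hypergraph cut functions requires a factor of $\Omega((n/\log n)^{1/3})$ in the worst case. The obstruction is a single linear inequality on $2n^3$ sets, which every hypergraph cut function satisfies and one symmetrized rank function violates by that factor.

Two questions remain. Our sets are random, and we do not know an explicit family achieving the same bound. We also do not know whether the exponent $1/3$ is optimal. In particular, our argument does not settle the question from [3] of whether a factor of $O(\sqrt n)$ always suffices.
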